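# Counting the changes of decision tree splits in data streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming decision tree learner may reconsider a split after every data point. Finding the split can be made fast, but replacing it is costly, since the subtree below has to be rebuilt. In this paper we ask how often the split has to change. We consider $d$ binary features and a binary label, and use either conditional entropy or Gini index. We show that on $n$ independent points from any distribution, the exactly optimal split changes $O(\sqrt n\,\log^{11}(nd))$ times in expectation. No margin between the features is needed, and the features may be arbitrarily correlated. The exponent $1/2$ is optimal, even if the whole stream contains a constant number of 1s. For adversarial streams with at most $m$ 1s per point, we show that a $(1+\alpha)$-approximate split can be maintained with $O(\alpha^{-1}m\log n)$ changes, and that this is optimal for deterministic algorithms.

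## 1 Introduction

When a decision tree is learned from a stream, every new point alters the score of every feature, including the features that do not occur in that point. Tatti [14] showed that for sparse data a $(1+\alpha)$-approximate split can nevertheless be reported after each point without scanning all features. A learner that acts on these reports has a second cost: whenever the reported feature changes, the subtree below the split becomes obsolete. In this paper we count these changes in two settings.

First, we consider exact splits. An adversary can force $\Omega(n)$ changes, so we assume that the points are i.i.d. If one feature is clearly the best, then the split soon settles. In general, however, many overlapping features can be tied or nearly tied. We prove that the expected number of changes is always $O(\sqrt n\,\log^{11}(nd))$, and that it can be $\Omega(\sqrt n)$.

There are two kinds of changes. In a *direct* change the new point helps the new split and hurts the old one. These turn out to be counted by a generalization gap. In an *indirect* change both splits treat the point alike, and their order flips only because the score is nonlinear. This is the effect that forces the algorithms in [14] to revisit absent features, and it is our main difficulty.

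To count the indirect changes we shift one counter of all features simultaneously, and list the features that lead along the way. We show that in a long list most features are fragile: there are many individual points that would cost them much of their lead. We then show that in a random sample only a small share of the leaders can be this fragile. Hence the list is short.

Second, we consider approximate splits in adversarial streams. We show that $\Theta(\alpha^{-1}m\log n)$ changes are sufficient and, for deterministic algorithms, necessary. Here $m$ bounds the number of 1s in a point, and $d$ plays no role. The upper bound is attained by a constant-time wrapper around the algorithms in [14].

## 2 Related work

Schlimmer and Fisher [13] discard a subtree when its split is overtaken, and Utgoff [15] restructures it. Domingos and Hulten [4] and Manapragada et al. [9] instead wait for a statistical test before acting.

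Bressan et al. [2] maintain trees whose Gini gains are optimal within an additive $\varepsilon$. Their smoothness lemma implies that $O(\varepsilon^{-1}\log n)$ changes of the root suffice under insertions. They set exact splits aside because two gains may be within $O(1/n)$ of each other. Our first result bounds how often such near ties cause a change in i.i.d. data.

The instability of trees has been studied by Breiman [1] and by Li and Belford [8]. Hara and Yoshida [5] obtain stability by randomizing the learner. We are not aware of an earlier distribution-free bound for the unmodified entropy or Gini criterion.

The closest result is by Devroye et al. [3], who proved that the leader among $d$ experts changes $O(\sqrt{n\log d})$ times in expectation when the losses are perturbed by independent random walks. They also treat linear losses with Gaussian perturbations. Their scores are additive and their noise is chosen by the algorithm, whereas our scores are nonlinear and the only noise comes from the data. Counting the changes of an approximate solution was proposed for clustering by Lattanzi and Vassilvitskii [7].

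We borrow three tools. Eq. 1 is the integral representation of Schervish [12]. Lemma 5.3 adapts the standard bound on the total influence of a monotone function [11]. Lemma 5.4 is a fractional form of low-diameter decomposition with exponential weights, in the spirit of Miller et al. [10].

## 3 Preliminary notation

A data point is a pair $z=(x,y)$ with $x\in\{0,1\}^d$ and $y\in\{0,1\}$. Given a multiset $D$ of points, we use the counters of [14]. Thus $c_k$ counts the points with $y=k$, and $c_{jvk}$ counts the points with $x_j=v$ and $y=k$. We set $n_{jv}=c_{jv0}+c_{jv1}$. The four counters $c_{jvk}$ form the *table* of $j$.

Let $h(\theta)$ be either $-\theta\ln\theta-(1-\theta)\ln(1-\theta)$ or $2\theta(1-\theta)$, and let
$$\phi(p_0,p_1)=(p_0+p_1)\,h\Big(\frac{p_1}{p_0+p_1}\Big),\qquad \phi(0,0)=0 .$$
The *cost* of feature $j$ is
$$F_j=\phi(c_{j00},c_{j01})+\phi(c_{j10},c_{j11}).$$
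This is $|D|$ times the conditional entropy or the conditional Gini index. The *best split* is the feature with the smallest cost, with ties going to the smallest index.

Let $w=-h''$, that is, $w(\theta)=1/(\theta(1-\theta))$ or $w(\theta)=4$. In both cases $w(\theta)=w(1-\theta)$, the function $\theta w(\theta)$ is nondecreasing, and direct integration gives
$$\phi(p_0,p_1)=\int_0^1\min\big(p_0\theta,\;p_1(1-\theta)\big)\,w(\theta)\,d\theta. \tag{1}$$
In particular, costs never decrease when points are added.

All results hold for both choices of $h$. We assume $n,d\ge2$, let $\mathbb N=\{0,1,\dots\}$, and write $\lesssim$ for inequality up to an absolute constant.

## 4 Comparing nearly tied splits

In this section we collect the deterministic facts that we need.

A *rule* is a feature or its negation. We order the $2d$ rules by feature index and extend the notation $x_j$ and $c_{jvk}$ to them. Rule $j$ *hits* a point if $x_j=y$, and *misses* it otherwise. Define two lines and their minimum,
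$$A_j(\theta)=c_{j11}(1-\theta)-c_{j10}\theta,\qquad B_j(\theta)=c_{j00}\theta-c_{j01}(1-\theta),\qquad M_j=\min(A_j,B_j),$$
and define the *gain*
$$g_j=\int_0^1\max(M_j,0)\,w .$$
This formula defines $g_j\in[0,\infty]$ for any table of real numbers.

Suppose that the miss counts $c_{j01},c_{j10}$ are nonnegative and that $g_j>0$. Then the hit counts are positive, and $M_j>0$ exactly on $(\rho_j,q_j)$, where
$$\rho_j=c_{j01}/n_{j0},\qquad q_j=c_{j11}/n_{j1}.$$
This interval contains $\mu=c_1/(c_0+c_1)$. Since $A_j-B_j=c_1(1-\theta)-c_0\theta$, we have $M_j=B_j$ to the left of $\mu$ and $M_j=A_j$ to the right.

If $\bar\jmath$ is the negation of $j$, then Eq. 1 gives
$$\phi(c_0,c_1)-F_j=\tfrac12\int_0^1\big(|A_j|+|B_j|-|A_j-B_j|\big)\,w=g_j+g_{\bar\jmath},$$
and at most one of the two gains is nonzero. Let $J(D)$ be the first rule with the largest gain. Its feature is the best split, so it is enough to count the changes of $J$.

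Fix a label $y$ and let $\ell(\theta)=|y-\theta|$. For two tables $i,j$ with the same label totals we write
$$\Delta_k=c_{j0k}-c_{i0k}=c_{i1k}-c_{j1k}.$$

**Proposition 4.1.** *Let $i,j$ be different nonnegative real tables with the same label totals and $g_i=g_j>0$. Then $\Delta_0$ and $\Delta_1$ are nonzero and have the same sign. If they are positive, then $\rho_i<\rho_j<q_i<q_j$. If in addition $\Delta_k\le\min(c_{i0k},c_{j1k})$ for both $k$, then*
$$\int_{\rho_i}^{\rho_j}\ell w\;\le\;\frac{24\Delta_y}{c_{i0y}}\int_{\rho_j}^{q_i}\ell w .$$

*Proof.* Let $\delta=M_i-M_j=\Delta_1(1-\theta)-\Delta_0\theta$. We can write
$$0=g_i-g_j=\int_0^1\chi\,\delta\,w, \tag{2}$$
where $0\le\chi\le1$ is positive exactly on the union of $(\rho_i,q_i)$ and $(\rho_j,q_j)$, and equals 1 on their intersection. Both intervals contain $\mu$, so the union is an interval. Hence $\delta$ changes sign at some $\tau$ in the union, which proves the first claim. Since $M_i(\tau)=M_j(\tau)$, the point $\tau$ lies in both intervals.

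Assume $\Delta_0,\Delta_1>0$ and let $\Delta=\Delta_0+\Delta_1$, so that $\delta=\Delta(\tau-\theta)$ and $\Delta_1=\tau\Delta$. The identity $B_i(\rho_j)=\delta(\rho_j)$ reads
$$n_{i0}(\rho_j-\rho_i)=\Delta(\tau-\rho_j). \tag{3}$$
Thus $\rho_i<\rho_j$, and symmetrically $q_i<q_j$.

Now assume the additional condition. Then $n_{j0}\le2n_{i0}$, so $1-\rho_i\le2(1-\rho_j)$. On $(\rho_i,\rho_j)$ we have $c_{i0y}\,\ell(\theta)\le n_{i0}(1-\rho_i)\theta$ for both values of $y$. Using Eq. 3 and the monotonicity of $\theta w$,
$$c_{i0y}\int_{\rho_i}^{\rho_j}\ell w\;\le\;2\Delta(\tau-\rho_j)(1-\rho_j)\,\rho_jw(\rho_j)\;\le\;4\Delta_1\int_{\rho_j}^{\tau}(1-\theta)w. \tag{4}$$
The last step uses $\tau w(\theta)\ge\rho_jw(\rho_j)$ on $(\rho_j,\tau)$. This proves the case $y=1$.

For $y=0$, let $W=\int_{\rho_j}^{q_i}\theta w$. Eq. 3 gives $\rho_j-\rho_i\le\tau-\rho_j$, and so $\int_{\rho_i}^{\rho_j}\theta w\le W$. Exchanging the labels, the branches, and $i$ with $j$ turns Eq. 4 for $y=1$ into
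$$\int_{q_i}^{q_j}\theta w\le\frac{4\Delta_0}{c_{j10}}\,W\le4W.$$
Eq. 2 now implies
$$\Delta_1\int_{\rho_j}^{q_i}(1-\theta)w\le\Delta_0\int_{\rho_i}^{q_j}\theta w\le6\Delta_0W,$$
and Eq. 4 completes the proof. ∎

We will use two operations on tables. *Shifting by $u\ge0$* subtracts $u\ell$ from $B_j$. It adds $u$ to $c_{j01}$ if $y=1$, and subtracts $u$ from $c_{j00}$ if $y=0$. *Raising by $s$* adds $s\ell$ to both lines, which turns $s$ misses of label $y$ into hits.

Let $g_j(u)$ be the gain after shifting by $u$, and let $g_j^+(u)$ be the gain after also raising by 1. The function $g_j(u)$ is continuous and nonincreasing. When $u>0$ and $g_j(u)>0$,
$$g_j'(u)=-\int_{\rho_j}^{\mu}\ell w, \tag{5}$$
where $\rho_j$ and $\mu$ refer to the shifted table. Similarly, raising a table with positive entries and positive gain increases the gain at rate $\int_{\rho_j}^{q_j}\ell w$.

Consider an ordered family of integer tables with common label totals and nonnegative miss counts. We say that $j$ *leads at $u$* if it is the first maximizer of $g_j(u)$ and $g_j(u)>0$.

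**Proposition 4.2.** *If $i$ leads at $u$ and $j\ne i$ leads at $u'>u$, then $\Delta_0,\Delta_1\ge1$. Consequently, the shifts at which a given table leads form an interval.*

*Proof.* The tables differ, because ties are broken by a fixed order. Let $f=g_j-g_i$. Then $f(u)\le0\le f(u')$, so $f$ has a zero in $[u,u']$. Since $g_j>0$ on this range, Proposition 4.1 applies at every zero. By Eq. 5, near a zero $f'=\int_{\rho_i}^{\rho_j}\ell w$ has the common sign of $\Delta_0$ and $\Delta_1$. If this sign were negative, then $f$ would be strictly decreasing near each of its zeros, contradicting $f(u)\le0\le f(u')$. ∎

The next proposition shows that one corrected point outweighs a long shift.

**Proposition 4.3.** *Let $i$ lead at $u$ and $j\ne i$ lead at $u'>u$. Assume that for all shifts in $[u,u']$ we have $c_{i0y}\ge\kappa$, and $4\Delta_k\le\min(c_{i0k},c_{j1k})$ for both $k$. If $u'-u\le\kappa/(100\Delta_y)$, then*
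$$g_i^+(u')>g_j(u')\qquad\text{and}\qquad g_j^+(u)>g_i(u).$$

*Proof.* For $s\in[0,1]$, shift both tables by $u+s(u'-u)$ and raise $i$ by $s$. Let $f(s)$ be the gain of $i$ minus the gain of $j$. Then $f(0)\ge0$, and the gain of $j$ stays positive.

Raising leaves $\Delta_{1-y}$ unchanged. It changes $\Delta_y$ and the entries of label $y$ by at most $1\le\Delta_y$. So at a zero of $f$ the last claim of Proposition 4.1 applies, with a factor of at most $24\cdot2\Delta_y/(3\kappa/4)=64\Delta_y/\kappa$. Hence at every zero,
$$f'(s)=\int_{\rho_i}^{q_i}\ell w-(u'-u)\int_{\rho_i}^{\rho_j}\ell w\;\ge\;(1-0.64)\int_{\rho_j}^{q_i}\ell w>0 .$$
It follows that $f(1)>0$, proving the first inequality. For the second, shift by $u'-s(u'-u)$, raise $j$ by $s$, and argue in the same way. ∎

## 5 Number of changes when using exact splits

The following proposition is our main result.

**Proposition 5.1.** *Let $n$ points arrive independently from any distribution $P$ on $\{0,1\}^d\times\{0,1\}$. Then the expected number of changes of the best split is $O(\sqrt n\,\log^{11}(nd))$.*

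Any finite family of binary tests, such as thresholds on a grid, can be coded as binary features, so the bound covers such families as well. Let us first show that the exponent $1/2$ cannot be improved, however sparse the data.

**Proposition 5.2.** *For every $n$ there is a distribution with $d=2$ such that $n$ points contain a single 1 in expectation, and the best split changes $\Omega(\sqrt n)$ times in expectation. There is also a fixed stream with two 1s and $\Omega(n)$ changes.*

*Proof.* Let the label be a fair coin, and mark each point independently with probability $1/n$. A marked point has $x_{y+1}=1$, and all other entries are 0. With constant probability exactly two points are marked, both in the first half and with different labels. Condition on this event and on the two positions.

After $t\ge n/2$ points, the feature seen with label $k$ has cost $(t-1)\,h\big((c_k-1)/(t-1)\big)$. If $c_0\ne c_1$, the unique best split is therefore the feature of the minority label. The difference $c_1-c_0$ is a simple random walk with $t-2$ steps. It crosses zero at a given even time $t$ with probability $\Omega(t^{-1/2})$, proving the first claim. For the second, start with the two marked points and repeat the labels $1,0,0,1$. ∎

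To prove Proposition 5.1 we need some notation and three lemmas.

**Poisson samples.** Fix $t\in[1,2n]$ and let $\lambda=tP$. Let $S$ be a Poisson sample, in which the points $z$ have independent Poisson multiplicities with means $\lambda(z)$. We view $S$ and $\lambda$ as measures, and write $S(f)$ and $\lambda(f)$ for the integrals of $f$. The Mecke formula [6, Theorem 4.1] states that for $f\ge0$,
$$\mathbb E\int f(S,z)\,S(dz)=\mathbb E\int f(S+z,z)\,\lambda(dz).$$

Let $\Lambda=20\ln(nd)$. By Bernstein's inequality, a fixed function $0\le f\le1$ satisfies
$$|S(f)-\lambda(f)|\le\sqrt{2\Lambda\,\lambda(f^2)}+\Lambda\le\lambda(f)/2+2\Lambda \tag{6}$$
with probability at least $1-2e^{-\Lambda}$. We will apply Eq. 6 to $O(d^2)$ nonrandom functions, and we call $S$ *typical* if it holds for all of them. Every random quantity whose expectation we take has root mean square $O(n^2d^2)$. By the Cauchy–Schwarz inequality, atypical samples contribute $O(\epsilon)$ to such an expectation, where $\epsilon=(nd)^{-7}$.

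**Attacks.** To *attack* rule $j$ with a point $z$, we add $z$ to $S$ if $j$ misses it, and remove one copy of $z$ if $j$ hits it. We denote the result by $S^z$, where $j$ is known from the context. Attacks are counted with the measure $\nu_j$, which equals $\lambda$ on the misses of $j$ and equals $S$ on its hits.

Fix a label $y$, and let $Z_{jv}$ be the set of points with label $y$ and $x_j=v$. Checking the four cases gives the following.

> (∗) An attack on $j$ with $z\in Z_{j0}$ subtracts $\ell$ from $B_i$ for every rule $i$. An attack with $z\in Z_{j1}$ subtracts $\ell$ from every $A_i$. In both cases, the attack also raises by 1 each rule that disagrees with $j$ on $z$.

Let $U_{jv}$ be the power of two with $U_{jv}^2\le1+\lambda(Z_{jv})<4U_{jv}^2$.

The first lemma says that if attacks can barely increase a quantity, then on average they cannot decrease it much either.

**Lemma 5.3.** *Fix a rule $j$ and a nonrandom function $0\le\omega\le1$ supported on label $y$. Let $0\le\Phi(S)\lesssim\sqrt n$ and $\eta(S,z)\ge0$ satisfy*
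$$\Phi(S^z)\le(1+2/U_{jv})\,\Phi(S)-\eta(S,z)$$
*for every attack with $z\in Z_{jv}$ and $\omega(z)>0$. Then*
$$\mathbb E\int\eta\,\omega\,d\nu_j\lesssim\Big(\sqrt{\Lambda\,\lambda(\omega^2)}+\Lambda\Big)\,\mathbb E\Phi+\epsilon .$$

*Proof.* Fix $v$ and let $f$ be the restriction of $\omega$ to $Z_{jv}$. The Mecke formula gives
$$\mathbb E\int\big(\Phi(S)-\Phi(S^z)\big)f\,d\nu_j=\pm\,\mathbb E\big[\Phi(S)\,(S(f)-\lambda(f))\big],$$
with a plus sign for hits and a minus sign for misses. Moreover, $\nu_j(f)\le\lambda(f)+|S(f)-\lambda(f)|$, and $\lambda(f)\le2U_{jv}\sqrt{\lambda(\omega^2)}$ by the Cauchy–Schwarz inequality. Hence
$$\mathbb E\int\eta f\,d\nu_j\le\mathbb E\Big[\Phi(S)\Big(3|S(f)-\lambda(f)|+4\sqrt{\lambda(\omega^2)}\Big)\Big].$$
Apply Eq. 6 and sum over $v$. ∎

The second lemma provides weights that concentrate on the points where similar rules differ. Let $Y_{ij}$ be the set of points with label $y$ on which $i$ and $j$ disagree, and let $r_{ij}=\lambda(Y_{ij})$. Note that $r$ satisfies the triangle inequality.

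**Lemma 5.4.** *There are nonrandom functions $0\le\omega_j\le1$, supported on label $y$, such that $\lambda(\omega_j^2)\le\Lambda^2$ and*
$$\omega_i(z)+\omega_j(z)\ge\frac1{11\sqrt{r_{ij}}}\qquad\text{whenever } r_{ij}\ge1\text{ and } z\in Y_{ij}.$$

*Proof.* For each power of two $s\in[1,4n]$, let $\pi_j^s$ be the distribution on rules with $\pi_j^s(o)\propto\exp(-r_{jo}/s)$. Set
$$\omega_j^s(z)=\pi_j^s(\{o: z\in Y_{jo}\}),\qquad \omega_j=\max_s\,\omega_j^s/\sqrt s .$$
The normalizing constant of $\pi_j^s$ is at least 1, so $r_{jo}\le-s\ln\pi_j^s(o)$. Thus
$$\lambda(\omega_j^s)=\sum_o\pi_j^s(o)\,r_{jo}\le s\ln(2d),$$
and $\lambda(\omega_j^2)\le\sum_s\lambda(\omega_j^s)/s\le\Lambda^2$.

For the second claim choose $s\in[r_{ij},2r_{ij})$. The triangle inequality gives $\pi_i^s\ge e^{-2}\pi_j^s$. On $z\in Y_{ij}$ every rule disagrees with $i$ or with $j$, so $\omega_i^s(z)+\omega_j^s(z)\ge e^{-2}$. Finally, $e^2\sqrt2<11$. ∎

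**Lists of leaders.** Divide the rules into *groups* according to the pair $(U_{j0},U_{j1})$. Since $\lambda(Z_{j0})+\lambda(Z_{j1})$ does not depend on $j$, there are $O(\Lambda)$ groups. Let $K=\lceil C\Lambda^3\rceil$, where $C$ is a large absolute constant. We call a group with the pair $(U_0,U_1)$ *large* if $U_0\ge800K^{7/2}$.

Fix a large group and let $V=U_0/K^{3/2}$. Given $a\in\mathbb N$, take the tables of the group in $S$ and subtract $a\ell$ from every $A_i$. Let $I_j(a)$ be the set of shifts $u\in\mathbb N$ at which $j$ leads in this family. The parameter $a$ is needed to absorb attacks with points of $Z_{j1}$.

We give a set $I\subseteq\mathbb N$ the *weight*
$$\psi(I)=e^{-\min I/U_0}\big(1+\min(1,|I|/V)\big),\qquad\psi(\emptyset)=0 .$$
The weight is monotone under inclusion, and
$$\psi\big((I-1)\cap\mathbb N\big)\le e^{1/U_0}\,\psi(I). \tag{7}$$

**Lemma 5.5.** *In a large group, $\sum_j\mathbb E\,\psi(I_j(0))\lesssim\sqrt\Lambda\,K^{5/2}$.*

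*Proof.* The hidden constants in this proof do not depend on $C$, once $C$ is large enough.

Let $I_j^z(a)\subseteq I_j(a)$ be the shifts at which $j$ still leads after every rule that disagrees with $j$ on $z$ is raised by 1. Let $\eta_j^a(z)=\psi(I_j(a))-\psi(I_j^z(a))\ge0$.

*Step 1.* We show that for every typical $S$ and every $a$,
$$\sum_j\psi(I_j(a))\lesssim K^{5/2}+K^{-1/2}\sum_j\int\eta_j^a\,\omega_j\,d\nu_j. \tag{8}$$

We drop $a$ from the notation. By Proposition 4.2 the nonempty sets $I_j$ are intervals. Since gains are nonincreasing in $u$, they partition an initial segment of $\mathbb N$. List their rules from left to right. Along the list, both entries $c_{j0k}$ strictly increase and both entries $c_{j1k}$ strictly decrease.

Cut the list into blocks of $2K$ rules, where the last block may be shorter. Call a block *good* if

1. it has $2K$ rules;
2. each of its intervals has at most $V$ elements;
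3. its intervals lie in $[0,U_0^2/8]$; and
4. its first rule $i$ and its last rule $j$ satisfy $\Delta_k\le10^{-4}\min(c_{i0k},c_{j1k})$ at shift 0, for both $k$.

A block whose first interval starts at $u$ has total weight at most $4K\gamma$, where $\gamma=e^{-u/U_0}$. We first bound the weight of the blocks that are not good.

- At most one block violates condition 1.
- Blocks violating condition 2 start more than $V$ apart, so their weight is $\lesssim KU_0/V=K^{5/2}$.
- Apart from one block, those violating condition 3 have weight at most $2\sum_{u>U_0^2/8}e^{-u/U_0}\lesssim1$.
- In a block violating condition 4, one of the four entries changes by a factor exceeding $1+10^{-4}$. So does its excess over its minimum on the list, since the entries of leaders are nonnegative. This excess is a monotone integer bounded by $|S|$, so there are $O(\Lambda)$ such blocks.

Altogether these blocks have weight $\lesssim K^{5/2}$. It remains to show that a good block contributes $\gtrsim K^{3/2}\gamma$ to the last sum in Eq. 8.

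Consider two rules of a good block, $i$ before $j$, with $\Delta_y\ge K$. By Eq. 6, the unshifted entries $c_{i0y}$ of the group lie in $[3U_0^2/8,\,7U_0^2]$. Conditions 3 and 4 therefore allow us to use Proposition 4.3 with $\kappa=U_0^2/4$, for shifts at distance at most
$$T=U_0^2/(400\Delta_y)\ge1 .$$
So for every $z\in Y_{ij}$, the set $I_j^z$ has no element within distance $T$ of $I_i$, and $I_i^z$ has none within distance $T$ of $I_j$.

Next, $S(Y_{ij})\ge\Delta_y\ge K$, so Eq. 6 gives $r_{ij}\ge\Delta_y/2$. Apply Eq. 6 also to $\omega_i$ and $\omega_j$, each restricted to the hits of its rule in $Y_{ij}$. Together with Lemma 5.4 this gives
$$\int_{Y_{ij}}\omega_i\,d\nu_i+\int_{Y_{ij}}\omega_j\,d\nu_j\ge\frac{\sqrt{r_{ij}}}{22}-4\Lambda\gtrsim\sqrt{\Delta_y}. \tag{9}$$

The block covers at most $2KV\le2U_0$ shifts, so $e^{-\min I/U_0}\gtrsim\gamma$ for each of its intervals $I$. We have two cases.

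Assume that two consecutive rules $i,j$ of the block have $\Delta_y\ge K^3$. Their intervals are adjacent, so for $z\in Y_{ij}$ each of them either vanishes or loses at least $\lfloor T\rfloor$ elements. By condition 2, both $\eta_i(z)$ and $\eta_j(z)$ are $\gtrsim\gamma\min(1,T/V)$. By Eq. 9 and $\Delta_y\le U_0^2$, the pair contributes
$$\gtrsim\gamma\min\Big(\sqrt{\Delta_y},\;\frac{U_0K^{3/2}}{\sqrt{\Delta_y}}\Big)\ge\gamma K^{3/2}.$$

Otherwise, pair the $k$th rule of the block with the $(k+K)$th, for $k=1,\dots,K$. Each pair has $K\le\Delta_y\le K^4$. Since the group is large, $T\ge2KV$, so both intervals vanish for every $z\in Y_{ij}$. By Eq. 9, each of these $K$ disjoint pairs contributes $\gtrsim\gamma\sqrt K$. This proves Eq. 8.

*Step 2.* Define
$$\Psi_j=\sum_{a\ge0}e^{-a/U_1}\psi(I_j(a))\le4U_1,\qquad \bar\eta_j(z)=\sum_{a\ge0}e^{-a/U_1}\eta_j^a(z).$$
By (∗), an attack with $z\in Z_{j0}$ replaces $I_j(a)$ with $(I_j^z(a)-1)\cap\mathbb N$, and an attack with $z\in Z_{j1}$ replaces it with $I_j^z(a+1)$. Using Eq. 7 in the former case, we obtain for $z\in Z_{jv}$
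$$\Psi_j(S^z)\le e^{1/U_v}\big(\Psi_j(S)-\bar\eta_j(z)\big)\le(1+2/U_v)\,\Psi_j(S)-\bar\eta_j(z).$$
Lemmas 5.3 and 5.4 give
$$\mathbb E\int\bar\eta_j\,\omega_j\,d\nu_j\lesssim\Lambda^{3/2}\,\mathbb E\Psi_j+\epsilon.$$
Multiply Eq. 8 by $e^{-a/U_1}$, sum over $a$, and take expectations. This yields
$$\sum_j\mathbb E\Psi_j\lesssim U_1K^{5/2}+C^{-1/2}\sum_j\mathbb E\Psi_j .$$
For large $C$ the last term is absorbed by the left side, and so $\sum_j\mathbb E\Psi_j\lesssim U_1K^{5/2}$.

*Step 3.* It remains to show that
$$\mathbb E\,\psi(I_j(0))\lesssim\sqrt\Lambda\;\mathbb E\Psi_j/U_1+\epsilon.$$
If $U_1^2<10\Lambda$, this follows from $\psi(I_j(0))\le\Psi_j$. Otherwise, note that an attack with $z\in Z_{j1}$ discards the term $a=0$, so that
$$\Psi_j(S^z)\le e^{1/U_1}\big(\Psi_j(S)-\psi(I_j(0))\big).$$
Lemma 5.3, with $\omega$ the indicator of $Z_{j1}$, gives
$$\mathbb E\big[\psi(I_j(0))\,\nu_j(Z_{j1})\big]\lesssim\sqrt\Lambda\,U_1\,\mathbb E\Psi_j+\epsilon .$$
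For typical $S$ we have $\nu_j(Z_{j1})\ge U_1^2/4$, proving the lemma. ∎

*Proof of Proposition 5.1.* Let the points arrive at the times of a Poisson process of rate 1. The sample at time $t$ is then $S$, and $J$ changes at rate $R(t)/t$, where
$$R(t)=\int\Pr[J(S+z)\ne J(S)]\,\lambda(dz)\le t .$$
Fewer than $n$ points arrive by time $2n$ with probability $O(1/n)$. So the expected number of changes is at most $O(1)+\int_1^{2n}R(t)\,dt/t$, and it suffices to show that $R(t)\lesssim\sqrt t\,\Lambda^{11}$.

Call a change *direct* if $J(S)$ and $J(S+z)$ disagree on $z$, and *indirect* otherwise.

Adding a point cannot decrease the gain of a rule that hits it, nor increase the gain of a rule that misses it. So in a direct change the old rule misses $z$ and the new rule hits it. Let $f_j$ be the indicator of the hits of $j$. The indicator of a direct change is then exactly $f_{J(S+z)}(z)-f_{J(S)}(z)$. By the Mecke formula and Eq. 6, the contribution of direct changes to $R(t)$ is
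$$\mathbb E\big[S(f_{J(S)})-\lambda(f_{J(S)})\big]\lesssim\sqrt{t\Lambda}+\Lambda .$$

In an indirect change both rules have the same value on $z$. Flipping the label and negating every rule preserves all gains, so it suffices to treat the value 0 and a fixed label $y$. Let $\xi_j(S,z)$ indicate that $J(S)=j$, and that $J(S^z)$ is another rule that agrees with $j$ on $z$. The contribution to $R(t)$ is $\sum_jR_j$, where
$$R_j=\mathbb E\int_{Z_{j0}}\xi_j\,d\nu_j .$$
This is immediate for $y=1$, and follows from the Mecke formula for $y=0$.

For a given $S$, only $j=J(S)$ contributes. Hence the rules outside the large groups contribute in total
$$\lesssim\min(t,K^7)\le\sqrt t\,K^{7/2}\lesssim\sqrt t\,\Lambda^{10.5}.$$

Let $j$ be in a large group. Let $I_j^*$ be the set of shifts in $\mathbb N$ at which $j$ leads among *all* rules. Then $I_j^*\subseteq I_j(0)$. By (∗), an attack with $z\in Z_{j0}$ replaces $I_j^*$ with a subset of $(I_j^*-1)\cap\mathbb N$.

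Suppose that $\xi_j(S,z)=1$, and let $i=J(S^z)$. The tables of $i$ and $j$ in $S^z$ are their tables in $S$ shifted by 1, so $1\notin I_j^*$. Moreover, $g_j>0$ in $S$, since otherwise both gains would be zero before and after the attack, and the order of $i$ and $j$ could not flip. Thus $0\in I_j^*$, and Proposition 4.2 gives $I_j^*=\{0\}$. The attack therefore takes $\psi(I_j^*)$ from at least 1 to 0.

By this and Eq. 7, Lemma 5.3 applies with $\Phi=\psi(I_j^*)$, $\eta=\xi_j$, and $\omega$ the indicator of $Z_{j0}$. It gives
$$R_j\lesssim\sqrt\Lambda\,U_{j0}\;\mathbb E\,\psi(I_j(0))+\epsilon .$$
Since $U_{j0}\le\sqrt{2t}$, Lemma 5.5 bounds the contribution of one large group by $O(\sqrt t\,\Lambda K^{5/2})$. The $O(\Lambda)$ large groups thus contribute $O(\sqrt t\,\Lambda^{9.5})$, proving the proposition. ∎

## 6 Number of changes when using approximate splits

We now consider arbitrary streams in which each point has at most $m\ge1$ features equal to 1. Let $F^*=\min_jF_j$ and $0<\alpha\le1$. After each point we must hold a feature $j$ with $F_j\le(1+\alpha)F^*$.

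Our algorithm, Lazy, sets $\beta=\alpha/4$. After each point it obtains a feature $k$ with $F_k\le(1+\beta)F^*$, for example from UpdEnt or UpdGini [14]. It starts by holding the first such feature, and later replaces its current feature $j$ with $k$ exactly when $F_j>(1+\beta)^2F_k$.

**Proposition 6.1.** *Lazy maintains a $(1+\alpha)$-approximate split with $O(\alpha^{-1}m\log n)$ changes.*

*Proof.* The approximation guarantee follows from $(1+\beta)^3\le1+\alpha$.

Call the period from selecting a feature $j$ to dropping it a *tenure*. We have $F_j\le(1+\beta)F^*$ at its start, and $F_j>(1+\beta)^2F^*$ at its end. As $F^*$ is nondecreasing, the final cost of $j$ exceeds $1+\beta$ times its initial cost.

Divide the stream into *epochs* during which each of $c_0$, $c_1$, and $F^*$ either stays zero or stays in one range $[2^k,2^{k+1})$. Nonzero costs lie in $[1,n]$, so there are $O(\log n)$ epochs. It suffices to show that an epoch contains $O(m/\alpha)$ complete tenures.

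Let $\bar c=(\bar c_0,\bar c_1)$ be the label counts at the start of the epoch. We may assume that both are positive, as otherwise all costs are zero. Let $\sigma_j=\sum_kc_{j1k}/\bar c_k$, with the numerators taken at the end of the epoch. Then $\sum_j\sigma_j\le4m$.

At most $8m$ features have $\sigma_j>1/2$. A tenure starts with $F^*\le F_j\le2F^*$, and $F^*$ at most doubles during the epoch. So each of these features has $O(1/\alpha)$ tenures, and at most one if $F^*=0$.

Now let $\sigma_j\le1/2$. Write $c=(c_0,c_1)$, $p=(c_{j10},c_{j11})$, $r=c-p$, and $\bar\phi=\phi(\bar c)$. Then $r\ge\bar c/2$, so $F_j\ge\bar\phi/2$, and a tenure increases $F_j$ by more than $\beta\bar\phi/2$. Decompose
$$F_j=\phi(c)+\phi(p)-Q,\qquad\text{where}\quad Q=\phi(r+p)-\phi(r).$$
During the epoch, the nondecreasing terms $\phi(c)$ and $\phi(p)$ grow by at most $\bar\phi$ and $\sigma_j\bar\phi$, respectively. The term $Q$ can decrease only when $r$ grows.

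For a positive vector $s$ with $\theta=s_1/(s_0+s_1)$, differentiation gives
$$|s_ks_l\,\partial_k\partial_l\phi(s)|=(s_0+s_1)\,\theta^2(1-\theta)^2w(\theta)\le\phi(s).$$
Between $\bar c/2$ and $2\bar c$ we thus have $|\partial_k\partial_l\phi|\le8\bar\phi/(\bar c_k\bar c_l)$, which implies $|\partial Q/\partial r_k|\le8\sigma_j\bar\phi/\bar c_k$. Each $r_k$ grows by at most $\bar c_k$, so the decreases of $Q$ sum to at most $16\sigma_j\bar\phi$.

Tenures do not overlap, so the features with $\sigma_j\le1/2$ have at most
$$\frac2\beta\Big(1+17\sum_j\sigma_j\Big)\in O(m/\alpha)$$
tenures in total. ∎

**Proposition 6.2.** *Let $m\ge2$ and $n\ge(m/\alpha)^2$. Every deterministic algorithm that maintains a $(1+\alpha)$-approximate split can be forced to make $\Omega(\alpha^{-1}m\log n)$ changes, with $d=m$.*

*Proof.* Start with $N=\lceil n/2\rceil$ points that have label 1 and all features equal to 1. Each remaining point has label 0 and contains only the feature that the algorithm currently holds. If $b_j$ of these points contain $j$, then $F_j=\phi(b_j,N)$.

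For both criteria, differentiation shows that $\phi(b,N)/\sqrt b$ is nondecreasing on $(0,N]$. So the held feature $j$ satisfies $b_j\le(1+\alpha)^2b_i\le(1+3\alpha)b_i$ for every $i$. Writing $b^*=\min_ib_i$, it follows that $b_i\le(1+3\alpha)b^*+1$ for all $i$ at all times.

Suppose that the algorithm selects $j$ after $T$ points of label 0. At this moment $b^*\le T/m$ and $b_j\ge b^*$. Choose any $i\ne j$. Since $b_i$ is constant while $j$ is held, the number of points until the next change is at most
$$(1+3\alpha)b_i-b^*+1\le15\alpha T/m+5 .$$
Hence $T+m/(3\alpha)$ grows by a factor of at most $1+15\alpha/m$ between selections. The number of selections is therefore at least
$$\frac m{15\alpha}\ln\Big(1+\frac{3\alpha\lfloor n/2\rfloor}m\Big)\in\Omega(\alpha^{-1}m\log n).\qquad∎$$

## 7 Concluding remarks

In this paper we counted how often the split of a node changes as data arrives. For exact splits and i.i.d. data, the worst-case expected number is $\sqrt n$ up to a factor polylogarithmic in $nd$, and sparsity does not reduce it. For approximate splits and adversarial data, the optimal number for deterministic algorithms is $\Theta(\alpha^{-1}m\log n)$.

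Our results are theoretical, and we did not optimize the logarithms in Proposition 5.1. We suspect that the true bound is $O(\sqrt{n\log d})$. The proof relies on binary labels, since it orders the leaders along a list, and so more classes would need a new argument. Finally, we analyzed a single node. In a full greedy tree the points that reach a node depend on the splits above it, and extending the bound to that setting remains open.
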